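# Distributional Matrix Completion without Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which entries of a low-rank matrix of probability distributions determine the others. In a scalar matrix, the observed entries must link all rows and columns, and each row needs as many entries as the rank. We prove that neither requirement carries over to distributions. For a generic matrix of Tucker rank $(r_1,r_2,r_3)$ with $r_3$ not too small, about $(r_1+r_2)/r_3$ entries per row and column suffice, which nearly matches the parameter count. Their placement is arbitrary, as long as they are not confined to a bounded number of rows and columns. If $r_3\ge r_1+r_2$, one entry per row and column is enough, up to a possible transposition. If $r_3=r_1r_2$, the diagonal determines a generic $n\times n$ matrix in this sense exactly when $n\ge (r_1+1)(r_2+1)$. For $r_3=r_1r_2$ we also give a polynomial-time estimator that needs no model for the missingness. Its error at each entry has the optimal dependence on the sample sizes of that entry's row and column.

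## 1 Introduction

Low-rank matrix completion predicts missing entries by passing information between rows that are observed in common columns (Candès and Recht, 2009). For scalar entries this overlap is indispensable. A generic matrix of rank $r$ can be completed only if every row and column has at least $r$ observed entries and the bipartite graph of observations is connected (Singer and Cucuringu, 2010; Király et al., 2015). Sufficiently high connectivity also guarantees uniqueness (Garamvölgyi et al., 2025). This paper studies the corresponding question when the entries are probability distributions.

As an example, suppose that a retailer tries a different pricing strategy in each region and records the distribution of sales. Only the diagonal of the region-by-strategy matrix is observed. Region and strategy are completely confounded, and a low-rank model for mean sales cannot determine any missing entry. One may still ask whether a low-rank model for the distributions can.

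Existing methods for distributional matrix completion do not cover such designs. Feitelberg et al. (2024) and Choi et al. (2024) use nearest neighbors, in Wasserstein distance and maximum mean discrepancy (MMD) respectively. The latter work allows confounded missingness, but both compare rows through shared columns. Wang and Wong (2026) introduced a Tucker rank for distribution-valued matrices, together with a nuclear-norm estimator. They bound its average squared MMD when entries are observed independently, with comparable probabilities, and more than logarithmically often in each row and column. Their bounds parallel those for scalar matrices. Their experiments suggest, however, that distributions carry additional information, even about the matrix of means.

We show that this information changes which designs are usable. In the model of Wang and Wong, connectivity can be replaced by a lower bound on the number of entries per row and column, close to the one forced by counting parameters (Theorem 5.1). This number *decreases* with the third rank $r_3$ and equals one once $r_3\ge r_1+r_2$ (Theorem 5.3). For diagonal observations with $r_3=r_1r_2$, we find the exact threshold (Theorem 5.4). For instance, the $100\times100$ matrices of Gaussian mixtures simulated by Wang and Wong are almost surely determined by their diagonal and any one further entry. Completing the rank-three matrix of means from means alone would require at least $591$ entries.

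The explanation is geometric. The entries lie on a doubly ruled variety, with rows on one ruling and columns on the other. When enough points determine the variety, they also determine its rulings, even if no two points share a row or column. For $r_3=r_1r_2$, the rulings define a bilinear product that combines the row of one entry with the column of another. We learn this product from fourth moments and obtain entrywise error bounds under arbitrary missingness (Theorem 5.7).

## 2 Problem Setup

Let $\rho^*$ be an $m_1\times m_2$ matrix of probability distributions on a subset $\mathcal X$ of Euclidean space. For each $(i,j)$ in a set $\Omega$, we observe $N_{ij}\ge1$ draws from $\rho^*(i,j)$, and all draws are independent. The pattern $\Omega$ and the numbers $N_{ij}$ are fixed, and may depend on $\rho^*$ in any way. Write $N_{i\cdot}$ and $N_{\cdot j}$ for the total sample sizes of row $i$ and column $j$.

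We regard $\Omega$ as a bipartite graph on the rows and columns. A *matching* is a set of observed entries, no two of which share a row or column. Its largest possible size is denoted by $\operatorname{mat}(\Omega)$. By König's theorem, this is also the least number of rows and columns that together contain $\Omega$.

Let $K$ be a continuous characteristic kernel with $K(X,X)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. We append a coordinate for total mass:
$$
\mathcal H=\mathbb R\oplus\mathcal H_K,\qquad \varphi(X)=(1,K(X,\cdot)),\qquad \mu^*(i,j)=\mathbb E_{X\sim\rho^*(i,j)}\varphi(X).
$$
This embedding is injective on finite signed measures, and the distance between two embedded distributions is their MMD. With $e=(1,0)$, every entry of $\mu^*$ lies in the hyperplane $\mathcal A=\{z:\langle e,z\rangle=1\}$.

## 3 Low Rank Modeling

The rank $(r_1,r_2,r_3)$ of an array in $\mathcal A^{m_1\times m_2}$ lists the dimensions of the spans of its rows, its columns and its entries. These are the ranks of the three unfoldings of Wang and Wong (2026). For Gaussian and Laplace kernels, the appended coordinate does not affect them. We abbreviate
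$$
r=r_1,\qquad s=r_2,\qquad a=r_1-1,\qquad b=r_2-1,\qquad t=r_3-1 .
$$

Suppose that $\mu$ has ranks at most $(r_1,r_2,r_3)$. Choose $r$ rows $i_k$ that span the rows and $s$ columns $j_l$ that span the columns. Then $\mu(i,j)=\sum_{k,l}\alpha_{ik}\beta_{jl}\,\mu(i_k,j_l)$, where $\alpha_i$ and $\beta_j$ are the coefficient vectors of row $i$ and column $j$. Each of these vectors sums to one, because all entries lie in $\mathcal A$. Hence
$$
\mu(i,j)=F(x_i,y_j),\qquad x_i\in\mathbb R^a,\quad y_j\in\mathbb R^b, \tag{1}
$$
where $F$ is *bi-affine* (affine in each argument) and takes values in the affine span of the entries. It follows that the exact rank of any such array satisfies $t<rs$, $a\le st$ and $b\le rt$. We assume these inequalities throughout, together with $2\le r\le m_1$ and $2\le s\le m_2$. The ranks are taken to be known.

Fix linearly independent distributions $\nu_0,\dots,\nu_t$, and identify $z\in\mathbb R^t$ with $\nu_0+\sum_kz_k(\nu_k-\nu_0)$. The points that give probability distributions form a convex set $\mathcal C$ with nonempty interior. By (1), every matrix of rank $(r_1,r_2,r_3)$ is described, for some $\nu_0,\dots,\nu_t$, by a parameter
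$$
\theta=(F,(x_i),(y_j))\in\mathbb R^{rst+am_1+bm_2}.
$$

**Definition 3.1.** A property holds for *almost every* $\rho^*$ if, for every choice of $\nu_0,\dots,\nu_t$, it holds for Lebesgue-almost every $\theta$ with all $F(x_i,y_j)\in\mathcal C$. A *completion* is an array in $\mathcal A^{m_1\times m_2}$ that has ranks at most $(r_1,r_2,r_3)$ and agrees with $\mu^*$ on $\Omega$.

The $\nu_k$ are unknown to the statistician. Competing completions need not be generic or nonnegative.

The leading example is the mixture model
$$
\rho^*(i,j)=\sum_{k=1}^{r}\sum_{l=1}^{s}w_{ik}\,w'_{jl}\,\nu_{kl}, \tag{2}
$$
with probability vectors $w_i,w'_j$ and linearly independent components $\nu_{kl}$, such as distinct Gaussians. For generic weights, $r_3=r_1r_2$. All maps $F$ of this rank differ only by affine changes of coordinates in $\mathbb R^t$. Our uniqueness results therefore apply to every such family of components and almost all weights.

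When $r_3=r_1r_2$, put $u_i=(1,x_i)$ and $v_j=(1,y_j)$. Then $\mu^*(i,j)=G(u_i\otimes v_j)$ for a linear bijection $G$ from $\mathbb R^r\otimes\mathbb R^s$ onto the span $\mathcal S$ of the entries. Define an operator $W$ on $\mathcal S\otimes\mathcal S$ by
$$
W\big[G(u\otimes v)\otimes G(u'\otimes v')\big]=G(u\otimes v')\otimes G(u'\otimes v).
$$
For $z,z'\in\mathcal H$, with $P$ the orthogonal projector onto $\mathcal S$, set
$$
z\star z'=(I\otimes\langle e,\cdot\rangle)\,W(Pz\otimes Pz'). \tag{3}
$$
This bilinear product satisfies
$$
\mu^*(i,l)\star\mu^*(k,j)=\mu^*(i,j)\qquad\text{for all } i,j,k,l. \tag{4}
$$
Thus any average of entries from row $i$, multiplied by any average of entries from column $j$, equals $\mu^*(i,j)$. Selection within a row or column introduces no bias.

## 4 Estimation

In this section $r_3=r_1r_2=:q$. Let $\bar z_{i\cdot}$ and $\bar z_{\cdot j}$ be the averages of $\varphi(X)$ over all draws in row $i$ and in column $j$. Our estimator is
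$$
\hat\mu(i,j)=\bar z_{i\cdot}\ \hat\star\ \bar z_{\cdot j}. \tag{5}
$$

To construct $\hat\star$, choose $L$ disjoint quadruples of draws without looking at their values. The four draws of each quadruple come from one entry. Let $\hat M$ be the symmetrized average of $\varphi(X_1)\otimes\cdots\otimes\varphi(X_4)$ over the quadruples. For an operator $A$, write $A^{(2)}=A\otimes I+I\otimes A$.

1. Contract two indices of $\hat M$ with $e$. Let $\hat{\mathcal S}$ be spanned by the $q$ leading eigenvectors of the result.
2. Compress $\hat M$ to an operator on $\hat{\mathcal S}\otimes\hat{\mathcal S}$. Let $\hat\Pi$ project onto its $\binom{r+1}2\binom{s+1}2$ leading eigenvectors.
3. Let $\hat{\mathfrak g}$ be spanned by the right singular vectors of $A\mapsto(I-\hat\Pi)A^{(2)}\hat\Pi$ with the $r^2+s^2-1$ smallest singular values.
4. Let $\mathcal E_+$ and $\mathcal E_-$ be the symmetric and antisymmetric parts of $\hat{\mathcal S}\otimes\hat{\mathcal S}$, and put $\vartheta_\pm=(r\pm s)/(q\pm1)$. On each $\mathcal E_\pm$, find a traceless operator $T$ with $\|T\|_F=1$ that minimizes
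$$
\sum_A\|A^{(2)}T-TA^{(2)}\|_F^2, \tag{6}
$$
where $A$ runs over an orthonormal basis of $\hat{\mathfrak g}$. Consider the two operators $\vartheta_\pm I+\beta T$ with $\beta^2\operatorname{tr}(T^2)=(1-\vartheta_\pm^2)\dim\mathcal E_\pm$. Let $\hat W_\pm$ be the one whose square is closer to $I$.
5. Define $\hat\star$ by (3), using $\hat{\mathcal S}$ and $\hat W=\hat W_+\oplus\hat W_-$.

If $r=s$, the two candidates on $\mathcal E_-$ give products that differ by the order of their arguments, and we choose between them as follows. Take $L'$ mutually disjoint quadruples, which may reuse the earlier draws. In each, $X_1,X_2$ come from one entry and $X_3,X_4$ from another entry of the same row ($\omega=1$) or column ($\omega=-1$). With $\varphi_k=\varphi(X_k)$, keep the product for which
$$
\frac1{L'}\sum\omega\,\langle\varphi_1\hat\star\varphi_3-\varphi_3\hat\star\varphi_1,\ \varphi_4-\varphi_2\rangle>0. \tag{7}
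$$

If any step is undefined, return zero. Step 1 and the projections onto $\hat{\mathcal S}$ can be computed from the Gram matrix of the draws. The remaining steps are linear algebra in dimension polynomial in $q$. The cost is therefore polynomial in the sample size and the ranks.

**Remark 4.1.** Our observations can be viewed as whole fibers of a three-way tensor. Algebraic methods for such data exist for the canonical polyadic, Tucker and tensor train formats (Sørensen and De Lathauwer, 2019; Sørensen et al., 2025; Sofi and De Lathauwer, 2025). They assemble the factors from overlapping observed pieces. Ashraphijuo et al. (2019) study finite completability of Tucker tensors from scalar entries. Step 3 adapts the Lie algebra method for recognizing varieties and polynomials (de Graaf et al., 2006; Kayal, 2012). The use of grouped draws to estimate tensor powers of distributions follows work such as Vandermeulen and Scott (2019).

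## 5 Theoretical Guarantees

We first study which patterns identify $\rho^*$. There are finitely many patterns of a given size, so each conclusion that holds for almost every $\rho^*$ holds for all eligible patterns at once. In particular, $\Omega$ may be chosen with knowledge of $\rho^*$.

**Theorem 5.1.** *Let $1\le d_1\le r_2$ and $1\le d_2\le r_1$ be integers such that*
$$
\Big\lceil\frac{r_1-1}{d_1}\Big\rceil+\Big\lceil\frac{r_2-1}{d_2}\Big\rceil<r_3-1, \tag{8}
$$
*and put $d=\max(d_1,d_2)+1$. Suppose that every row has more than $d_1$ observed entries, every column has more than $d_2$, and $\operatorname{mat}(\Omega)\ge2d^3r_1r_2r_3$. Then for almost every $\rho^*$, the only completion is $\mu^*$.*

The graph $\Omega$ may have any number of components, and the required matching size does not depend on $m_1$ or $m_2$. The degree condition is close to necessary.

**Proposition 5.2.** *If $t|\Omega|<rst+a(m_1-r)+b(m_2-s)$, then almost every $\rho^*$ has infinitely many completions whose entries are probability distributions. In particular, this holds for all sufficiently large patterns with exactly $d_1$ entries per row and $d_2$ per column whenever*
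$$
\frac{r_1-1}{d_1}+\frac{r_2-1}{d_2}>r_3-1 .
$$

The two conditions differ only by rounding and by one entry per row and column. For example, let $r_1=r_2$ and $r_3\ge5$. Minimum degree $1+\lceil(r_1+r_2-2)/(r_3-3)\rceil$ suffices in Theorem 5.1, while large regular patterns of degree below $(r_1+r_2-2)/(r_3-1)$ fail. At rank $(21,21,12)$, five entries per row and column suffice and three do not. A scalar matrix of rank $21$ needs at least $21$, as well as connectivity.

Next we remove the extra entry in the whole range where the parameter count permits degree one.

**Theorem 5.3.** *Suppose that $c=r_3-r_1-r_2+1\ge1$, and put*
$$
n_0=r_1r_2+(r_1+r_2)\Big\lceil\frac{(r_1-1)(r_2-1)}{c}\Big\rceil .
$$
*Let $\Omega$ meet every row and column, with $\operatorname{mat}(\Omega)>n_0$. Then for almost every $\rho^*$ the only completion is $\mu^*$, with one exception. If $r_1=r_2$ and $\Omega$ is a perfect matching, relabeled as the diagonal, then the completions are $\mu^*$ and its transpose.*

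For the $n\times n$ diagonal, the inequality of Proposition 5.2 reads
$$
c\,(n-rs)<ab\,(r+s). \tag{9}
$$
So large diagonals fail if $r_3<r_1+r_2$. Otherwise, Theorem 5.3 locates the threshold for $n$ to within $r_1+r_2$. In the setting of model (2) we determine it exactly.

**Theorem 5.4.** *Let $r_3=r_1r_2$. The diagonal determines almost every $n\times n$ matrix $\rho^*$, up to transposition when $r_1=r_2$, if and only if*
$$
n\ge(r_1+1)(r_2+1).
$$

For $r_1=r_2=2$, sufficiency is the classical fact that nine general points determine a quadric surface. For $r_1=2$, the underlying dimension statement is an affine counterpart of interpolation for scrolls (Landesman, 2016).

Identification is also stable under noise.

**Proposition 5.5.** *Assume the hypotheses of Theorem 5.1, or those of Theorem 5.3 outside its exception. For almost every $\rho^*$ and every $\alpha>0$, there is $C=C(\rho^*,\Omega,\alpha)$ such that*
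$$
\max_{i,j}\|\mu(i,j)-\mu^*(i,j)\|\le C\max_{(i,j)\in\Omega}\|\mu(i,j)-\mu^*(i,j)\|
$$
*for every $\mu\in\mathcal A^{m_1\times m_2}$ with ranks at most $(r_1,r_2,r_3)$ and entries of norm at most $\alpha$.*

Least squares over this class, with $\alpha\ge\sqrt2$, therefore estimates every entry at rate $O_P(N^{-1/2})$ as $N=\min_\Omega N_{ij}\to\infty$. For the estimator (5) we can give constants that do not depend on the size of the matrix. Let $\mathcal R$ be the span of the tensors $(u\otimes v)^{\otimes2}$, so that $\mathcal R\cong\mathrm{Sym}^2\mathbb R^r\otimes\mathrm{Sym}^2\mathbb R^s$.

**Assumption 5.6.** We have $r_3=r_1r_2$, and $\Omega$ meets every row and column. For some $\kappa\ge r_1r_2$:

- (a) The singular values of $G$ lie in $[\kappa^{-1},\kappa]$.
- (b) If the $\ell$th quadruple used in $\hat M$ comes from entry $(i_\ell,j_\ell)$, then $L^{-1}\sum_\ell\langle Q,(u_{i_\ell}\otimes v_{j_\ell})^{\otimes2}\rangle^2\ge\kappa^{-1}\|Q\|^2$ for all $Q\in\mathcal R$.
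- (c) If $r_1=r_2$, the squared MMD between the paired entries in (7) averages at least $\kappa^{-1}$.

Part (a) is a conditioning requirement, and part (c) excludes transposition. Part (b) asks for variety among the observed factors and involves no overlap. For almost every $\rho^*$, it holds with some $\kappa$ once the quadruples cover a matching of size $\binom{r+1}2\binom{s+1}2=\dim\mathcal R$. By the law of large numbers, $\kappa$ in (b) stays bounded if the pairs $(x_{i_\ell},y_{j_\ell})$ are independent draws from a fixed, compactly supported density. The row and column factors within a pair may be dependent.

**Theorem 5.7.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 5.6 holds, $\lambda\ge1$ and $L\ge\kappa^C\lambda$. If $r_1=r_2$, suppose also that $L'\ge\kappa^C\lambda$. Then for each $(i,j)$, with probability at least $1-4\exp(-\lambda)$,*
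$$
\|\hat\mu(i,j)-\mu^*(i,j)\|\le\kappa^C\sqrt\lambda\,\Big(N_{i\cdot}^{-1/2}+N_{\cdot j}^{-1/2}+L^{-1/2}\Big).
$$
*The bound holds for all entries simultaneously with probability at least $1-(m_1+m_2+2)\exp(-\lambda)$. If each sampled distribution is only within MMD $\eta\le\kappa^{-C}$ of the corresponding entry of $\rho^*$, the same holds with $\kappa^C\eta$ added.*

If every observed entry has at least four draws and as many quadruples as possible are used, then $L\ge\frac17\sum_\Omega N_{ij}$, and the last term is dominated. The other two terms are unavoidable, even when the mixture components are known.

**Proposition 5.8.** *In model (2), let $\mu_{kl}$ be the embedding of $\nu_{kl}$. Suppose that, for some $\kappa\ge r_1r_2$, all weights are at least $\kappa^{-1}$ and $\|\sum B_{kl}\mu_{kl}\|\ge\kappa^{-1}\|B\|_F$ for all $B$. Fix any design and any $(i,j)$ with $N_{i\cdot},N_{\cdot j}\ge1$. There is a second matrix, differing in one weight vector, such that every estimator has error at $(i,j)$ at least*
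$$
(2\kappa^3)^{-1}\min(N_{i\cdot},N_{\cdot j})^{-1/2}
$$
*with probability at least $1/4$ under one of the two matrices.*

The efficient estimator needs a larger matching than identification does, and it covers only $r_3=r_1r_2$. We leave open whether these restrictions, or the extra entry in Theorem 5.1, can be removed.

## Appendix A: Proof

A tuple of complex numbers is *generic over a field* $\mathbb K$ if its coordinates are algebraically independent over $\mathbb K$. If no field is named, it is $\mathbb Q$. Almost every real parameter is generic. We use the following standard form of the Jacobian criterion and the theorem on fiber dimensions.

**Fact A.** Let $\Phi$ be a polynomial map on $\mathbb C^D$ with rational coefficients. Let $\theta$ be generic, and let $k$ be the nullity of $d\Phi(\theta)$. Then $k$ is the least nullity of $d\Phi$ at any point, the fiber through $\theta$ has dimension $k$, and $\mathbb Q(\Phi(\theta))$ has transcendence degree $D-k$. Consequently, every point of that fiber has transcendence degree at most $k$ over $\mathbb Q(\Phi(\theta))$.

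Put $\Phi_\Omega(\theta)=(F(x_i,y_j))_{(i,j)\in\Omega}$. A pair $(g,h)$ of affine bijections acts on parameters by
$$
(F,x_i,y_j)\mapsto\big(F(g^{-1}\cdot,h^{-1}\cdot),\,gx_i,\,hy_j\big)
$$
and leaves the array unchanged. This group $\Gamma$ and its generic orbits have dimension $\gamma=ra+sb$. The *slice* through $\theta$ consists of the parameters with the same $x_1,\dots,x_r$ and $y_1,\dots,y_s$. At a generic $\theta$, its tangent space is complementary to that of the orbit.

If $\theta$ is generic and $\operatorname{mat}(\Omega)\ge rs$, the observed entries affinely span $\mathbb R^t$. Every completion then takes values in the same affine space. By (1), it comes from some $\theta'$ with $\Phi_\Omega(\theta')=\Phi_\Omega(\theta)$. In A.1 and A.2 we fix a generic $\theta$ and determine all such $\theta'=(F',x',y')$, including complex ones.

### A.1 Proof of Theorem 5.1

Setting vertices aside to deduce uniqueness is an idea from scalar completion (Jackson et al., 2016). The use of one extra generic measurement is also standard; see Gesmundo et al. (2025).

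*Step 1: setting entries aside.* Take a maximum matching, of size $n$. Give each matched row a list of $d_1+1$ neighbors and each matched column a list of $d_2+1$ neighbors, always including its partner. The union $V_1$ of these lists contains all matched vertices, and $|V_1|\le2nd$. Give the unmatched vertices of $V_1$ lists of the same sizes. Their neighbors are all matched, so every list lies in $V_1$.

Say that two matching edges conflict if some list meets both. There are at most $2nd\binom d2$ conflicting pairs, so the conflict graph has average degree at most $2d^2(d-1)$. By Turán's theorem, it has an independent set of size at least $n/(2d^3)>rst$. Select $k=rst+1$ edges from this set, and delete their endpoints from $V_1$ to obtain $V_0$.

A list lies on one side of the bipartition, so it loses at most one vertex. Hence every row of $V_1$ has at least $d_1$ neighbors in $V_0$, and every column of $V_1$ has at least $d_2$.

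*Step 2: one selected edge remains generic.* Let $\theta_0$ and $\theta_0'$ consist of the bi-affine maps and the factors indexed by $V_0$. Apply Lemma A.1 to the pattern induced on $V_0$. A vector in the kernel of the differential is determined by its $F$-component, so the nullity is at most $rst$. By Fact A, the field $\mathbb K=\mathbb Q(\theta_0,\theta_0')$ has transcendence degree at most $rst$ over $\mathbb Q(\theta_0)$.

The $k$ pairs $(x_i,y_j)$ on the selected edges are jointly generic over $\mathbb Q(\theta_0)$. If none of them were generic over $\mathbb K$, we would have
$$
k(a+b)\le rst+k(a+b-1),
$$
which is false. Fix a selected edge $(i,j)$ for which $(x_i,y_j)$ is generic over $\mathbb K$.

*Step 3: recovering $F$.* Let $J$ be the set of neighbors of row $i$ in $V_0$. The affine maps
$$
\alpha(x)=(F(x,y_l))_{l\in J},\qquad\alpha'(x)=(F'(x,y'_l))_{l\in J}
$$
are defined over $\mathbb K$. The restrictions of a bi-affine map to $d_1\le s$ affinely independent values of $y$ can be prescribed freely, and $d_1t\ge a$. Since $\theta$ is generic, $\alpha$ is injective.

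We have $\alpha(x_i)=\alpha'(x_i')$. The affine subspace $\alpha^{-1}(\operatorname{im}\alpha')$ is thus defined over $\mathbb K$ and contains a point generic over $\mathbb K$, so it is all of $\mathbb C^a$. By dimension, $\alpha'$ is injective and has the same image as $\alpha$. Therefore $\alpha=\alpha'\circ g$ for an affine bijection $g$ over $\mathbb K$, and $x_i'=gx_i$. In the same way, $y_j'=hy_j$ for an affine bijection $h$ over $\mathbb K$.

The observed entry $(i,j)$ now gives $F'(gx_i,hy_j)=F(x_i,y_j)$. This is a polynomial equation over $\mathbb K$ at a point generic over $\mathbb K$, so it holds identically. After acting on $\theta'$ by $\Gamma$, we may assume that $F'=F$.

*Step 4: recovering the factors.* Let $t_0<t$ be the left side of (8). Consider the map that sends $(F_1,\dots,F_{t_0},x,y)$ to $F_1,\dots,F_{t_0}$ together with their values on $\Omega$. By Lemma A.1 its generic nullity is zero. By Fact A, all $x_i'$ and $y_j'$ are algebraic over $\mathbb Q(F_1,\dots,F_{t_0},x,y)$.

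The coefficients of $F_t$ are generic over the algebraic closure of this field. For $(i,j)\in\Omega$, the equation $F_t(x_i',y_j')=F_t(x_i,y_j)$ is a linear relation among these coefficients, so it is trivial. This gives $x_i'=x_i$ and $y_j'=y_j$. Since $\Omega$ meets every row and column, $\theta'=\theta$. ∎

### A.2 Proof of Theorem 5.3

We first describe a generic $F$ when $t>a+b$. Homogenize its components to bilinear forms on $Y=\mathbb P^a\times\mathbb P^b$, and let $F_0$ be the homogenization of the constant $1$. On a quasi-projective variety of dimension $a+b$, more than $a+b$ general members of a base-point-free linear system have no common zero. Hence $\bar F=[F_0:\dots:F_t]$ is a morphism on $Y$. It is finite because $\mathcal O(1,1)$ is ample.

Let $p$ be an affine point with $(F,p)$ generic. The forms $F_l-F_l(p)F_0$ are general members of the system of bilinear forms vanishing at $p$, which has no base point on $Y\setminus\{p\}$. Thus
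$$
\bar F^{-1}(\bar F(p))=\{p\}. \tag{10}
$$
So $\bar F$ is finite and birational onto its image. Since $Y$ is smooth, $\bar F$ is the normalization of that image.

Label a matching of size $n_0+1$ by $p=0,\dots,n_0$. Let $\theta_0$ and $\theta'_0$ consist of the bi-affine maps and the factors with $p\ge1$. Let $D$ be the number of coordinates of $\theta_0$, and let $z$ be the tuple of these $n_0$ entries. By Lemma A.2 and Fact A, $\mathbb Q(z)$ has transcendence degree $D-\gamma$.

Suppose first that the $x'_p$ with $p\ge1$ affinely span $\mathbb C^a$, and likewise for the $y'_p$. Act on $\theta'$ by $\Gamma$ so that $r$ of the former and $s$ of the latter become the standard affine frames. The other $D-\gamma$ coordinates of $\theta_0'$ generate a field containing $z$. They are therefore algebraically independent over $\mathbb Q$, and algebraic over $\mathbb Q(z)$. In particular, $F'$ is generic, and it is algebraic over $\mathbb Q(\theta_0)$.

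The spanning condition must hold. Otherwise, compose $F'$ with affine projections onto the two spans, and move the points along the fibers of these projections until they do span. This preserves $z$ and produces a bi-affine map whose differential is nowhere injective. By the preceding paragraph, this map would be generic after a change of coordinates. That is impossible for $t\ge a+b$.

It follows that $(x_0,y_0)$ is generic over $\mathbb Q(F,F')$. The point $F(x_0,y_0)$ lies in $\bar F'(Y)$, which is defined over that field. Hence $\bar F(Y)\subseteq\bar F'(Y)$. Both varieties are irreducible of dimension $a+b$, so they are equal.

By uniqueness of normalization, $\bar F'=\bar F\circ\psi$ for an automorphism $\psi$ of $Y$. Every automorphism of $Y$ is a pair of projective transformations, possibly combined with an exchange of the factors if $a=b$. Moreover, $\psi$ preserves $\{F_0=0\}$, the preimage of the hyperplane at infinity. So $\psi(x,y)$ is either $(gx,hy)$ or, if $a=b$, $(gy,hx)$, with $g,h$ affine bijections.

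By (10), $\psi(x_i',y_j')=(x_i,y_j)$ for all $(i,j)\in\Omega$. In the first case, $\theta'$ lies in the orbit of $\theta$. In the second case, $y_j=hx_i'$ and $x_i=gy_j'$ on $\Omega$. The $x_i$ are distinct and so are the $y_j$, so $\Omega$ is a perfect matching. Labeling it as the diagonal gives $F'(x_i',y_j')=F(x_j,y_i)$, which is the transpose. ∎

### A.3 Proof of Proposition 5.2 and Theorem 5.4

*Proposition 5.2.* The boundary of $\mathcal C$ is a null set. We may therefore assume that $\theta$ is generic and that all entries are interior to $\mathcal C$. Near $\theta$ in its slice, the array determines the parameter. Indeed, the leading $r\times s$ block determines $F$, and the maps $x\mapsto F(x,\cdot)$ and $y\mapsto F(\cdot,y)$ are injective because $a\le st$ and $b\le rt$.

The slice has dimension $rst+a(m_1-r)+b(m_2-s)>t|\Omega|$, and the restriction of $\Phi_\Omega$ to it has constant rank near $\theta$. The constant rank theorem gives a curve of parameters through $\theta$ with the same observed entries. For the last assertion, substitute $m_1=|\Omega|/d_1$ and $m_2=|\Omega|/d_2$. ∎

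*Theorem 5.4.* Here $c=ab$ and $n_0=rs+r+s$. Theorem 5.3 covers $n>n_0$, and (9) covers $n<n_0$. For $n=n_0$ we construct an open set of matrices that are not determined.

Take the parameter $\theta$ of Lemma A.2, with $F$ real and $\sigma_1=\tau_1=0$. The differential there has rank $rst+n_0(a+b)-\gamma=n_0t$, so $\Phi_\Omega$ is a submersion near $\theta$. Put
$$
f(\sigma)=\prod_{i=2}^{r}(\sigma-\sigma_i),\qquad g(\tau)=\prod_{j=2}^{s}(\tau-\tau_j),
$$
$$
x'=(\sigma,\dots,\sigma^{a-1},\tau f(\sigma)),\qquad y'=(\tau,\dots,\tau^{b-1},\sigma g(\tau)).
$$
Let $\mathcal P$ be the $rs$-dimensional space of polynomials of degree at most $a$ in $\sigma$ and at most $b$ in $\tau$. Consider the products of a coordinate of $(1,x')$ with a coordinate of $(1,y')$. All except $\sigma\tau fg$ lie in $\mathcal P$.

These $rs-1$ products are linearly independent. A relation among them has the form
$$
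p(\sigma,\tau)+\tau\beta(\tau)f(\sigma)+\sigma\alpha(\sigma)g(\tau)=0,
$$
where $p,\alpha,\beta$ have degree below $a$ in $\sigma$ and below $b$ in $\tau$. The coefficient of $\sigma^a$ shows that $\tau\beta(\tau)$ is a scalar multiple of $g$. Since $g(0)\neq0$, we get $\beta=0$. Symmetrically $\alpha=0$, and then $p=0$.

Choose $w\in\mathcal P$ that completes these products to a basis. For $\epsilon\ne0$, every member of $\mathcal P$ is a bi-affine function of $(x',y')$ on the curve
$$
\sigma\tau f(\sigma)g(\tau)=\epsilon\,w(\sigma,\tau).
$$
The left side changes sign in every neighborhood of each of the $n_0$ points $(\sigma_i,\tau_j)$. For small $\epsilon$, we can therefore move these points slightly to real points of the curve. This gives a parameter $\theta_\epsilon$ near $\theta$. Since the components of $F(x(\sigma),y(\tau))$ lie in $\mathcal P$, it also gives a parameter $\theta_\epsilon'=(F',x',y')$ with the same diagonal. Here $1,F'_1,\dots,F'_t$ form a basis of the bi-affine functions, because $1,F_1,\dots,F_t$ do.

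To compare the arrays, associate with an array $Z$ the subspace of $\mathbb R^{n_0}$ spanned by the constant vector and the vectors $(Z_l(i,j))_i$, over all $j$ and $l$. For $\theta'_\epsilon$, this subspace contains the values of $\tau f(\sigma)$ at the $n_0$ points. For $\theta_\epsilon$, it lies in the span of the values of $1,\sigma,\dots,\sigma^a$. For the transpose of that array, it lies in the span of the values of $1,\tau,\dots,\tau^b$.

Before the points are moved, $\tau f(\sigma)$ vanishes at $(\sigma_1,\tau_1)$ and $(\sigma_2,\tau_2)$ but not at $(\sigma_1,\tau_2)$. Adjoining it to either list of powers therefore gives linearly independent vectors, and this persists for small $\epsilon$. So the two arrays differ, even up to transposition.

Compose $F$ and $F'$ with one invertible affine contraction that puts both arrays in the interior of $\mathcal C$. As $\Phi_\Omega$ is a submersion at $\theta_\epsilon$, every parameter near $\theta_\epsilon'$ shares its diagonal with one near $\theta_\epsilon$. Uniqueness thus fails on a set of positive measure. ∎

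### A.4 Proof of Proposition 5.5

Suppose that arrays $\mu_n$ in the stated class have maximal errors $\delta_n$ on $\Omega$ and $\Delta_n>n\delta_n$ overall. Since $\Delta_n$ is bounded, $\delta_n\to0$.

Fix $t+1$ observed positions at which the entries of $\mu^*$ are linearly independent. For large $n$, the entries of $\mu_n$ at these positions form a basis of the span of its entries. The coefficients of all entries in this basis are bounded and sum to one. Replacing the basis by the corresponding entries of $\mu^*$ preserves the ranks and changes $\mu_n$ by $O(\delta_n)$. We may therefore assume that $\mu_n$ takes values in $\mathbb R^t$, with error $O(\delta_n)$ on $\Omega$.

Every limit point of $\mu_n$ is a completion, so $\mu_n\to\mu^*$. The construction (1), applied to the first $r$ rows and $s$ columns, then gives parameters $\theta_n\to\theta$ in the slice through $\theta$. By A.1 and A.2, the complex fiber through $\theta$ is a single orbit. By Fact A, the kernel of $d\Phi_\Omega(\theta)$ is the tangent space of that orbit, so the differential is injective on the slice. Hence $\|\theta_n-\theta\|=O(\delta_n)$ and $\Delta_n=O(\delta_n)$, a contradiction. ∎

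### A.5 Proof of Theorem 5.7 and Proposition 5.8

From here on, $\lesssim$ hides a factor $\kappa^C$ with $C$ absolute. We use two standard facts.

- The average of $n$ independent Hilbert space vectors of norm at most $B$ is within $B(1+\sqrt{2\lambda})/\sqrt n$ of its mean, with probability at least $1-\exp(-\lambda)$. This follows from the second moment and the bounded differences inequality.
- Suppose that the $k$ largest or smallest eigenvalues of a compact self-adjoint operator are separated from the rest of its spectrum by a gap $g$. A self-adjoint perturbation of norm $\epsilon<g/2$ moves their spectral projector by at most $2\epsilon/g$ (Davis and Kahan, 1970).

*Theorem 5.7.* Let $M=L^{-1}\sum_\ell\mu^*(i_\ell,j_\ell)^{\otimes4}$. With probability at least $1-\exp(-\lambda)$,
$$
\epsilon:=\|\hat M-M\|\lesssim\sqrt{\lambda/L}+\eta .
$$
By the choice of $C$ in the hypotheses, $\epsilon$ is smaller than any fixed negative power of $\kappa$ needed below.

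By Assumption 5.6, $M$ is a positive semidefinite operator with range $(G\otimes G)\mathcal R$ and nonzero eigenvalues at least $\kappa^{-5}$. Let $E$ be the $r\times s$ matrix with a one in its first position and zeros elsewhere. For $B\in\mathbb R^r\otimes\mathbb R^s$, let $Q$ be the projection of $B\otimes E$ onto $\mathcal R$. Then
$$
\langle Q,(u_i\otimes v_j)^{\otimes2}\rangle=\langle B,u_i\otimes v_j\rangle .
$$
Also, $4\|Q\|^2$ is the sum of the squared norms of $B$, its first row, its first column and its first entry. Thus the contraction of $M$ in Step 1 has range $\mathcal S$ and nonzero eigenvalues at least $\kappa^{-3}/4$.

The projector $\hat P$ onto $\hat{\mathcal S}$ therefore satisfies $\|\hat P-P\|\lesssim\epsilon$. Choose an isometry $O:\mathbb R^q\to\mathcal S$ and put $\hat O=\hat PO(O^*\hat PO)^{-1/2}$. This is an isometry onto $\hat{\mathcal S}$ with $\|\hat O-O\|\lesssim\epsilon$. We use these maps to identify both spaces with $\mathbb R^q$. The compressions of $\hat M$ and $M$ then differ by $\lesssim\epsilon$.

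Apply the perturbation bound to Steps 2, 3 and 4 in turn, using the gaps in Lemma A.4 for the last two. Each operator involved depends on the output of the previous step with Lipschitz constant polynomial in $q$. It follows that $T$ is within $\lesssim\epsilon$ of one of the two unit multiples of $W_\pm-\vartheta_\pm I$, where $W_\pm=W|_{\mathcal E_\pm}$.

We have $\|W\|\le\kappa^4$, $W^2=I$ and $|\vartheta_\pm|\le4/5$. By Lemma A.4,
$$
\operatorname{tr}(W_\pm-\vartheta_\pm I)^2=(1-\vartheta_\pm^2)\dim\mathcal E_\pm .
$$
So $\operatorname{tr}(T^2)\gtrsim1$, and the two candidates in Step 4 are within $\lesssim\epsilon$ of $W_\pm$ and of $2\vartheta_\pm I-W_\pm$. The square of the latter differs from $I$ by $4\vartheta_\pm(\vartheta_\pm I-W_\pm)$. This has norm $\gtrsim1$ unless $\vartheta_\pm=0$. Step 4 thus makes the correct choice, except possibly on $\mathcal E_-$ when $r=s$.

In that case, one candidate product is within $\lesssim\epsilon$ of $\star$. The other reverses its arguments, and so reverses the sign of (7). By (4), a term of (7) evaluated with $\star$ has expectation equal to the squared MMD between its two entries, up to an error $\lesssim\eta$. With probability at least $1-\exp(-\lambda)$, the statistic for the correct candidate is therefore within $\lesssim\epsilon+\eta+\sqrt{\lambda/L'}$ of a number that is at least $\kappa^{-1}$. The correct candidate is again selected.

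Hence $\|\hat\star-\star\|\lesssim\epsilon$ as bilinear maps on $\mathcal H$. Let $z_{i\cdot}$ and $z_{\cdot j}$ be the averages of $\mu^*$ over the observed entries of row $i$ and column $j$, weighted by sample size. By (4), $z_{i\cdot}\star z_{\cdot j}=\mu^*(i,j)$. All the averages involved have norm at most $\sqrt2$, so
$$
\|\hat\mu(i,j)-\mu^*(i,j)\|\lesssim\epsilon+\|\bar z_{i\cdot}-z_{i\cdot}\|+\|\bar z_{\cdot j}-z_{\cdot j}\|.
$$
Apply the concentration bound to the last two terms, whose biases are at most $\eta$, and take a union bound. ∎

*Proposition 5.8.* By symmetry, assume that $N_{i\cdot}\le N_{\cdot j}$. Move mass $h=(2\kappa\sqrt{N_{i\cdot}})^{-1}$ from one coordinate of $w_i$ to another. The $\chi^2$ divergence of the new weights from the old is at most $2\kappa h^2$. By data processing, the Kullback–Leibler divergence between the laws of all observations is at most $2\kappa h^2N_{i\cdot}\le1/4$. Their total variation distance is then below $1/2$, by Pinsker's inequality.

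The entry $(i,j)$ moves by at least $\kappa^{-1}h\sqrt{2/s}\ge\kappa^{-3}N_{i\cdot}^{-1/2}$. No estimate is closer than half this distance to both values, which proves the claim. ∎

### A.6 Auxiliary Lemmas

**Lemma A.1.** *Let $d_1\le s$, $d_2\le r$ and $t_0=\lceil a/d_1\rceil+\lceil b/d_2\rceil$. Suppose that a pattern has at least $d_1$ entries in each row and $d_2$ in each column. At a generic parameter, the values of $F_1,\dots,F_{t_0}$ on the pattern have injective differential with respect to the factors $(x_i),(y_j)$.*

*Proof.* It suffices to give one example. Take generic factors, and index the coordinates of $u=(1,x)$ and $v=(1,y)$ from $0$. Split $\{1,\dots,a\}$ into $\lceil a/d_1\rceil$ intervals of length at most $d_1$. To the interval $\{p+1,\dots,p+h\}$ assign the component
$$
\sum_{l=1}^h\epsilon^{p+l}\,u[p+l]\,v[l-1].
$$
Define $\lceil b/d_2\rceil$ further components symmetrically.

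Rescale the tangent variables by $\dot u_i[l]=\epsilon^{-l}\xi_i[l]$ and $\dot v_j[l]=\epsilon^{-l}\zeta_j[l]$, with $\xi_i[0]=\zeta_j[0]=0$. The derivative of the displayed component at $(i,j)$ is
$$
\sum_{l=1}^h\xi_i[p+l]\,v_j[l-1]+\epsilon^{p+1}\sum_{l=1}^hu_i[p+l]\,\zeta_j[l-1].
$$
At $\epsilon=0$ only the first sum remains. As $j$ runs over the neighbors of row $i$, the vectors $(v_j[0],\dots,v_j[h-1])$ span $\mathbb C^h$. So at $\epsilon=0$ these equations force all $\xi_i=0$, and the symmetric ones force all $\zeta_j=0$. Injectivity persists for small $\epsilon\neq0$. ∎

**Lemma A.2.** *Let $c=t-a-b\ge1$ and $k=\lceil ab/c\rceil$. Fix distinct rationals $\sigma_1,\dots,\sigma_{r+k}$ and distinct rationals $\tau_1,\dots,\tau_{s+k}$. Put $x(\sigma)=(\sigma,\dots,\sigma^a)$ and $y(\tau)=(\tau,\dots,\tau^b)$. Let $\Omega$ be the $n_0\times n_0$ diagonal, and assign to its entries the $n_0$ pairs $(x(\sigma_i),y(\tau_j))$ with $i\le r$ or $j\le s$. For generic $F$, the nullity of $d\Phi_\Omega$ at this parameter is $\gamma$.*

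*Proof.* Write $x_i=x(\sigma_i)$, $y_j=y(\tau_j)$, $A(y)=\partial_xF$ and $B(x)=\partial_yF$. Up to signs, a kernel vector is a solution of
$$
\dot F(x_i,y_j)=A(y_j)\xi_{ij}+B(x_i)\zeta_{ij}\qquad(i\le r\text{ or }j\le s),
$$
with $\dot F$ bi-affine.

Fix $i\le r$ and reduce modulo the $b$-dimensional image of $B(x_i)$. Then $A(y(\tau))$ becomes an $(a+c)\times a$ matrix $R(\tau)$, and $\dot F(x_i,y(\tau))$ becomes a vector $\phi(\tau)$. Both have degree at most $b$, and $\phi(\tau_j)=R(\tau_j)\xi_{ij}$ for $j\le s+k$.

Since $F(x,y)=F(x_i,y)+A(y)(x-x_i)$, the map $A$ can be prescribed independently of $B(x_i)$. Lemma A.3 therefore applies for generic $F$, and shows that $\xi_{ij}$ does not depend on $j$. Symmetrically, for $j\le s$, the vector $\zeta_{ij}$ does not depend on $i$.

The values of $\dot F$ on the grid $i\le r$, $j\le s$ are thus determined by $ra+sb$ numbers, and they determine $\dot F$. In turn, $\dot F$ determines all $\xi_{ij}$ and $\zeta_{ij}$, because $[A(y_j)\ B(x_i)]$ is injective for generic $F$. So the nullity is at most $\gamma$. The action of $\Gamma$ gives the reverse inequality. ∎

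**Lemma A.3.** *Let $a,b,c\ge1$ and $kc\ge ab$, and fix distinct $\tau_1,\dots,\tau_{b+k+1}$. There is a nonempty Zariski open set of $(a+c)\times a$ polynomial matrices $R$ of degree at most $b$ with the following property. Every solution of*
$$
\phi(\tau_j)=R(\tau_j)\xi_j\quad(1\le j\le b+k+1),\qquad\deg\phi\le b,
$$
*has $\phi=R\xi$ and $\xi_j=\xi$ for one constant vector $\xi$.*

*Proof.* The property says that a linear system has nullity at most $a$, which is an open condition. We give an example based on the zigzag matrices of De Terán et al. (2016).

Form a nondecreasing list $z_1,\dots,z_{a+c}$ with $z_1=0$ and $z_{a+c}=ab$. Its interior terms are the red numbers $b,2b,\dots,(a-1)b$ and the blue numbers $\min(hk,ab)$ for $1\le h<c$, with ties in any order. The red indices cut $\{1,\dots,a+c\}$ into $a$ intervals $I$, adjacent ones sharing an endpoint. The blue indices likewise give $c$ intervals $J$. Set
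$$
R_{l,I}=\tau^{\,z_{\max I}-z_l}\quad(l\in I),\qquad Q_{J,l}=(-1)^l\tau^{\,z_l-z_{\min J}}\quad(l\in J),
$$
with all other entries zero. Then $\deg R\le b$ and $\deg Q\le k$. Every interior index has exactly one color, so each $I\cap J$ is empty or consists of two consecutive indices. Hence $QR=0$.

The columns $\min J$ of $Q$ form a triangular matrix with diagonal entries $\pm1$. The rows $\max I$ of $R$ form a triangular matrix with unit diagonal. In the rows $\min I$ of $R$, the coefficient of $\tau^b$ is the identity matrix.

For a solution $\phi$, the vector $Q\phi$ has degree at most $b+k$ and has $b+k+1$ zeros, so it vanishes. Since $Q$ has rank $c$ and $R$ has rank $a$, we get $\phi=R\xi$ for a vector $\xi$ of rational functions. The rows $\max I$ show that $\xi$ is polynomial. The rows $\min I$ and the bound $\deg\phi\le b$ show that it is constant. Finally, each $R(\tau_j)$ is injective, so $\xi_j=\xi$. ∎

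**Lemma A.4.** *Suppose that Assumption 5.6(a) holds. Let $\Pi$ be the orthogonal projector onto $(G\otimes G)\mathcal R$, and let $\mathcal E_\pm$ be the symmetric and antisymmetric parts of $\mathcal S\otimes\mathcal S$.*

*(i) The kernel of $A\mapsto(I-\Pi)A^{(2)}\Pi$ is $\mathfrak g=\{G(B\otimes I+I\otimes B')G^{-1}\}$, which has dimension $r^2+s^2-1$. The nonzero singular values of this map are $\gtrsim1$.*

*(ii) The operator $W_\pm-\vartheta_\pm I$ is traceless. On the traceless operators on $\mathcal E_\pm$, the form (6) built from $\mathfrak g$ vanishes exactly on its multiples. The other eigenvalues of the form are $\gtrsim1$.*

*Proof.* Both claims bound the distance to a subspace by a residual. Up to powers of $q$, the residuals are
$$
\sup_{z\in\operatorname{ran}\Pi,\ \|z\|\le1}\operatorname{dist}(A^{(2)}z,\operatorname{ran}\Pi)
\qquad\text{and}\qquad
\sup_{A\in\mathfrak g,\ \|A\|\le1}\|A^{(2)}T-TA^{(2)}\|.
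$$
Conjugation by $G$ changes these residuals and the distances by factors of at most $\kappa^C$. We may therefore take $G=I$.

(i) Let subscripts indicate the tensor copy on which an operator acts. Then
$$
(B\otimes B')^{(2)}=\tfrac12(B_1+B_2)\otimes(B_1'+B_2')+\tfrac12(B_1-B_2)\otimes(B_1'-B_2').
$$
The first term preserves $\mathcal R$. The second maps $\mathcal R$ into $\wedge^2\mathbb R^r\otimes\wedge^2\mathbb R^s$, which is orthogonal to it. The map in (i) is therefore $\frac12D_r\otimes D_s$, where $D_r(B)$ is the restriction of $B_1-B_2$ to $\mathrm{Sym}^2\mathbb R^r$. Expanding the trace gives
$$
\|D_r(B)\|_F^2=r\|B\|_F^2-(\operatorname{tr}B)^2 .
$$
So $D_r$ kills $I$ and is $\sqrt r$ times an isometry on traceless matrices. The kernel is as stated, and every nonzero singular value equals $\sqrt{rs}/2$.

(ii) The operator $W$ has trace $r^2s$, and its product with the exchange of the two copies of $\mathcal S$ has trace $rs^2$. Hence $\operatorname{tr}W_\pm=\frac12rs(r\pm s)=\vartheta_\pm\dim\mathcal E_\pm$. Also, $W$ commutes with $A^{(2)}$ for every $A\in\mathfrak g$.

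Let $T$ be traceless, and let $\delta^2$ be the value of (6) at $T$. Every $U=U_1\otimes U_2$ with $U_1,U_2$ unitary equals $\exp A$ for some skew-Hermitian $A$ in the complex span of $\mathfrak g$ with $\|A\|_F\le2\pi\sqrt q$. Integrating along the one-parameter group generated by $A^{(2)}$ and using the Cauchy–Schwarz inequality gives
$$
\|(U\otimes U)T(U\otimes U)^{-1}-T\|_F\le2\pi\sqrt q\,\delta .
$$

Average over $U_1$ and $U_2$ with respect to Haar measure. After complexification,
$$
\mathcal E_+=(\mathrm{Sym}^2\otimes\mathrm{Sym}^2)\oplus(\wedge^2\otimes\wedge^2),\qquad
\mathcal E_-=(\wedge^2\otimes\mathrm{Sym}^2)\oplus(\mathrm{Sym}^2\otimes\wedge^2).
$$
In each case the two summands are inequivalent irreducible representations, on which $W$ acts as $+1$ and $-1$. By Schur's lemma, the average is a combination of $I$ and $W_\pm$. It is traceless, so it is a multiple of $W_\pm-\vartheta_\pm I$. Taking real parts shows that $T$ is within $2\pi\sqrt q\,\delta$ of the real line spanned by this operator. ∎
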